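\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bL}{\mathbf L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Uniform Asymptotics for the Density of Isotropic Pearson Random Walks in Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
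\maketitle

\begin{abstract}
A Pearson random walk in $\R^d$ is a sum of steps with independent, uniformly distributed directions. For every $d\ge3$ and every walk with at least two non-zero steps, we give a formula that equals the density of the endpoint up to a factor between $e^{-C/d}$ and $e^{C/d}$. The constant $C$ is absolute: it does not depend on the number of steps, on their lengths, or on the point in the interior of the support. Evaluating the formula takes one monotone scalar equation and at most one convex minimisation in one variable. The order $1/d$ of its error cannot be improved, and the estimate is false for $d=2$. After averaging, the same estimate holds for random lengths that are independent of the directions and have any joint law.
\end{abstract}

\section{Introduction}

\cite{Pearson} asked for the law of the distance covered by a walker who takes $n$ equal steps in independent, uniformly chosen directions of the plane. We consider this question for
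\[
\bS_{d,n}:=\sum_{j=1}^nL_j\bU_j ,
\]
where the $\bU_j$ are independent and uniform on the unit sphere of $\R^d$, and the lengths $\bL=(L_1,\dots,L_n)$ are independent of them. For deterministic lengths the density is an integral of a product of Bessel functions, which goes back to \cite{Kluyver}. This integral oscillates, and its size cannot be read from it. Exact evaluations are known in special situations, such as short walks, odd dimensions and certain Dirichlet lengths, see \cite{BSV}, \cite{LeCaer} and \cite{LP}. The simplest case already shows what an approximation has to capture.

\begin{example}\label{ex:intro}
Let all the steps have length one. Then $|\bS_{d,n}|$ concentrates at $\sqrt n$ as $d\to\infty$, and \cite[Example 2.4]{BSV} approximate its law by a scaled chi distribution. We shall see that for $n\ge2$, $d\ge3$ and $1\le r<n$ its density is
\begin{equation}\label{eq:unit}
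e^{O(n/d)}\sqrt{\frac{dn}{\pi(n-1)}}\;
\frac{\left(r^2g^{\,n-1}/n\right)^{d/2}}{r\,g^{(n+1)/2}(2-g)^{(n-1)/2}},
\qquad g:=\frac{n^2-r^2}{n^2-n}.
\end{equation}
For fixed $n$ the chi density therefore has a different exponential rate, and even at $r=\sqrt n$ it misses a factor $\sqrt{n/(n-1)}$. The elementary expression \eqref{eq:unit} in turn becomes inaccurate when $n\gg d$ and the walk is nearly straight, see Example \ref{ex:unit}.
\end{example}

\cite{BCM} prove that $|\bS_{d,n}|\to|\bL|$ almost surely as $d\to\infty$, whatever the joint law of the lengths. Under moment and growth conditions they also let $n$ and $\bL$ depend on $d$, and they propose the law of $|\bL|$ as an approximation to that of the distance. Central limit theorems for equal or i.i.d.\ lengths are given in \cite{Stam}, \cite{Grundmann} and \cite{KM}. These results describe typical values.

Approximations with small relative error usually come from the saddlepoint method of \cite{Daniels}. The work closest to ours is \cite{Gatto}, which applies it to the distance of the isotropic walk. For equal steps in $\R^3$, the exponential factor is already in \cite{KG}. In this method the large parameter is the number of steps. Its general high-dimensional versions, \cite{TR} and \cite{Katsevich}, need $n$ to be much larger than $d$, and the leading error term in the latter is $d^2/n$.

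Here we assume no relation between $n$, $d$ and the lengths. Let $d\ge3$ and $n\ge2$, let the lengths $\ell_j>0$ be deterministic, and let $p(r;\ell)$ be the density of $\bS_{d,n}$ at a point of norm $r$. It is symmetric in all the $n+1$ numbers $r,\ell_1,\dots,\ell_n$, so it is enough to treat $\max_j\ell_j\le r<\sum_j\ell_j$. Then there are unique $\kappa\in\R$ and $v_1,\dots,v_n>0$ such that
\begin{equation}\label{eq:system}
\ell_j^2=v_j+\kappa v_j^2\quad(1\le j\le n),\qquad r^2=v+\kappa v^2,\qquad v:=v_1+\dots+v_n .
\end{equation}
Our main result, Theorem \ref{thm:main}, is that
\begin{equation}\label{eq:intro}
p(r;\ell)=e^{O(1/d)}\left(\frac{d}{2\pi e}\right)^{d/2}v^{1-d/2}
\left(\sum_{j=1}^n\frac{v_j(v-v_j)}{1+2\kappa v_j}\right)^{-1/2}M ,
\end{equation}
with an absolute constant in $O(1/d)$. If $\kappa\le0$, then $M$ is an elementary product. If $\kappa>0$, then $M$ is the Chernoff bound at the level $\sqrt\kappa\,v$ for one coordinate of the walk.

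As $d\to\infty$, formula \eqref{eq:intro} is at once a local limit theorem and a sharp large deviation theorem, valid up to the ends of the support. In each fixed dimension $d\ge3$, it gives matching upper and lower bounds for all these walks. We know of no earlier estimate that is uniform in the number of steps, the lengths and the distance, even for $d=3$. We do not compute the constant.

Section \ref{sec:sphere} collects the estimates on Bessel functions. Section \ref{sec:det} proves \eqref{eq:intro}, and Section \ref{sec:gen} transfers it to random lengths. In Section \ref{sec:ex} we show that the order $1/d$ and the restriction $d\ge3$ are optimal for this formula.

\section{Notation}

Throughout, $d\ge3$ and
\[
\alpha:=\frac d2,\qquad \nu:=\alpha-1,\qquad m:=\frac{d-1}2,\qquad \omega_d:=\frac{2\pi^\alpha}{\Gamma(\alpha)} .
\]
We write $|\cdot|$ for the Euclidean norm, $B$ for the beta function and $J_\nu,I_\nu,K_\nu$ for the Bessel functions. The positive constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$ (two-sided bounds), never depend on $n$, $r$ or the lengths. They do not depend on $d$ unless we say so. ``Large $d$'' means that $d$ exceeds such a constant, and $a\simeq b$ means $a=b\,e^{O(1/d)}$. For instance,
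\begin{equation}\label{eq:stirling}
\Gamma(\alpha)\simeq\sqrt{2\pi/\alpha}\,(\alpha/e)^\alpha,\qquad B(1/2,m)\simeq\sqrt{\pi/\alpha}.
\end{equation}

We use Laplace's method in the following standard uniform form. Let $h,g$ be analytic and bounded by $K$ on $\{|\xi|<1/K\}$, with $h(0)=h'(0)=0$ and $\re h''(0)\le-1/K$. Then for every fixed $\varepsilon\in(0,\varepsilon(K)]$, as $\tau\to\infty$,
\begin{equation}\label{eq:laplace}
\int_{-\varepsilon}^{\varepsilon}e^{\tau h(\xi)+g(\xi)}\,d\xi
=e^{g(0)}\sqrt{\frac{2\pi}{-\tau h''(0)}}\,\bigl(1+O_{K,\varepsilon}(1/\tau)\bigr).
\end{equation}

\section{Estimates for the uniform distribution on the sphere}\label{sec:sphere}

Let $V$ be one coordinate of $\bU_1$. We set
\[
\Phi(z):=\E e^{zV}=\frac1{B(1/2,m)}\int_{-1}^1e^{zu}(1-u^2)^{m-1}du=\Gamma(\alpha)(2/z)^\nu I_\nu(z),
\qquad\lambda:=\log\Phi,
\]
\[
F(w):=\Phi(d\sqrt w)=\sum_{k\ge0}\frac{\Gamma(\alpha)(\alpha^2w)^k}{k!\,\Gamma(\alpha+k)} .
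\]
For fixed $d$ and $a\to+\infty$, the substitution $u=1-t/a$ gives
\begin{equation}\label{eq:large-a}
\Phi(a)\sim e_d\,e^aa^{-m},\qquad a^2\lambda''(a)\to m,\qquad e_d:=\frac{2^{m-1}\Gamma(m)}{B(1/2,m)}.
\end{equation}
On $\C\setminus(-\infty,-1/4]$ we define
\[
y(w):=\frac{\sqrt{1+4w}-1}2,\qquad \phi:=2y-\log(1+y),\qquad \psi:=\log(1+y)-\tfrac12\log(1+2y).
\]
Then $y(1+y)=w$, $\phi'=1/(1+y)$ and $w\phi'=y$. The function $\re\phi$ extends to a $2$-Lipschitz function on $\C$. On the cut, $\re y=-1/2$ and $\re\phi(w)=-1-\frac12\log|w|$.

We quote two classical results. By \cite{Amos}, since $\lambda'=I_{\nu+1}/I_\nu$, for $a\ge0$ we have
\begin{equation}\label{eq:amos}
A(a)\le\lambda'(a)\le A(\alpha a/m),\qquad
A(a):=\frac a{\alpha+\sqrt{\alpha^2+a^2}}=\frac{\partial}{\partial a}\,\alpha\phi(a^2/d^2).
\end{equation}
Debye's approximations, see \cite[Chapter 10, Sections 7--8]{Olver}, state that with $Z=\sqrt{\nu^2+z^2}$ and $\nu\to\infty$,
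\begin{equation}\label{eq:olver}
z^{-\nu}I_\nu(z)=\frac{e^Z(\nu+Z)^{-\nu}}{\sqrt{2\pi Z}}\bigl(1+O_\delta(1/\nu)\bigr),\qquad
I_\nu(z)K_\nu(z)=\frac{1+O_\delta(1/\nu)}{2Z}.
\end{equation}
Both hold uniformly for $|\arg z|\le\pi/2-\delta$, and the first also for $|z|\le(1-\delta)\nu$.

\begin{prop}\label{prop:debye}
Fix $\delta>0$. Let $d$ be large, and let $w=z^2/d^2$ satisfy $|w|\le1/4-\delta$ or $|\arg w|\le\pi-\delta$. Then, with constants depending on $\delta$,
\begin{align}
\log F(w)&=\alpha\phi(w)+\psi(w)+O\bigl(\min\{|w|,1\}/d\bigr),\label{eq:debye}\\
\lambda''(z)&=\frac{1+O(1/d)}{d\,(1+y(w))(1+2y(w))}.\label{eq:debye2}
\end{align}
For real $w\ge0$, \eqref{eq:debye} holds for all $d\ge3$. Also, $\lambda''(a)\asymp d/(a^2+d^2)$ for all $a\ge0$ and $d\ge3$.
\end{prop}
\begin{proof}
The first two $\nu$-derivatives of $Z-\nu\log(\nu+Z)$ are $-\log(\nu+Z)$ and $-1/Z$. Expand this function around $\alpha=\nu+1$, where $Z=\alpha(1+2y)$, and divide the first formula in \eqref{eq:olver} by its value at $z=0$. This gives \eqref{eq:debye} with error $O(1/d)$. The error is analytic and vanishes at $0$, so the Schwarz lemma gives the factor $\min\{|w|,1\}$. Cauchy's estimates on discs of radius $c(|z|+d)$ then give \eqref{eq:debye2}. For the finitely many remaining $d$, the statements on the real axis follow from \eqref{eq:large-a} and smoothness.
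\end{proof}

We also need upper bounds where these approximations fail.

\begin{prop}\label{prop:bounds}
Given $\eta,K>0$, for $d\ge d(\eta,K)$ we have
\begin{align}
\log|F(w)|&\le\alpha\bigl(\re\phi(w)+\eta|w|\bigr),&& |w|\le K,\label{eq:maj}\\
\log|F(w)|&\le(1-\eta)\,\alpha\re\phi(w),&& w\le0.\label{eq:majneg}
\end{align}
For all $d\ge3$ and $z=a+it$ with $a\ge0$ and $|z|>m/2$,
\begin{equation}\label{eq:ray}
|\Phi(z)|\le2\,\Phi(a)\left(\frac{a+m}{|z|-m/2}\right)^m .
\end{equation}
For large $d$ and all $a,t\in\R$,
\begin{equation}\label{eq:decay}
|\Phi(a+it)|\le\Phi(a)\left(1+\frac{t^2}{a^2+d^2}\right)^{-cd}.
\end{equation}
\end{prop}
\begin{proof}
For $|w|\le1/8$, \eqref{eq:maj} follows from \eqref{eq:debye}. The functions $\alpha^{-1}\log|F|$ are subharmonic, are bounded above by $|w|$, and converge to $\re\phi$ off the cut. So $(\alpha^{-1}\log|F|-\re\phi)_+\to0$ in $L^1_{\rm loc}$. The sub-mean value inequality on small discs gives the rest of \eqref{eq:maj}.

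On $[-1,0]$ we have $\re\phi(w)\le-c|w|$, so there \eqref{eq:majneg} follows from \eqref{eq:maj}. For $w\le-1$ it follows from $|J_\nu|\le1$, which says that $|F(w)|\le\Gamma(\alpha)(\alpha\sqrt{|w|})^{-\nu}$.

For \eqref{eq:ray} we may take $t>0$. In the integral defining $\Phi$, replace $[-1,1]$ by the two half-lines $u=\pm1-\rho\bar z/|z|$, $\rho\ge0$, which lie in the upper half-plane. On them $|e^{zu}|\le e^{a-|z|\rho}$ and $|1-u^2|\le2\rho e^{\rho/2}$. Hence
\[
|\Phi(z)|\le2e_d\,e^a(|z|-m/2)^{-m}.
\]
By \eqref{eq:amos}, $\lambda'(a)\le a/(a+m)$. Thus $\Phi(a)e^{-a}(a+m)^m$ is non-increasing, and so it is at least its limit $e_d$. This proves \eqref{eq:ray}.

For \eqref{eq:decay} we may take $a,t\ge0$. Put $\tau=t/\sqrt{a^2+d^2}$. If $\tau\ge40$, then \eqref{eq:ray} bounds $|\Phi(z)|/\Phi(a)$ by $(6/\tau)^m\le(1+\tau^2)^{-m/4}$. If $\tau\le\varepsilon$, a small absolute constant, then \eqref{eq:debye2} gives $\re\lambda''\gtrsim d/(a^2+d^2)$ on the segment $[a,z]$, and Taylor's formula applies.

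It remains to treat $\varepsilon\le\tau\le40$. The same Taylor estimate shows that $\re\phi(z^2/d^2)\le\phi(a^2/d^2)-c$ when $\tau=\varepsilon$. This persists for larger $t$, because $A(z)=\tanh(\frac12\operatorname{arsinh}(z/\alpha))$ has non-negative imaginary part in the first quadrant. Applying \eqref{eq:maj} if $a\le d$, and \eqref{eq:debye} if $a>d$, we get $|\Phi(z)|\le e^{-cd}\Phi(a)$, which suffices.
\end{proof}

We now fix a version of the density. By the law of $V$, the density of $a\bU_1+b\bU_2$ at a point of norm $r$ is
\begin{equation}\label{eq:triangle}
p_\triangle(r,a,b)=\frac{\Gamma(\alpha)}{\pi^\alpha B(1/2,m)}\,\frac{\Delta^{m-1}\mathbf 1_{\{\Delta>0\}}}{(2rab)^{d-2}},
\qquad\Delta:=\bigl((r+a)^2-b^2\bigr)\bigl(b^2-(r-a)^2\bigr).
\end{equation}
This is symmetric in $r,a,b$. For $n\ge2$ and positive $r,\ell_1,\dots,\ell_n$ we put
\begin{equation}\label{eq:def-p}
p(r;\ell):=\E\,p_\triangle(r,\ell_1,\rho),\qquad \rho:=\Bigl|\sum_{j\ge2}\ell_j\bU_j\Bigr| .
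\end{equation}
This is the density of $\sum_j\ell_j\bU_j$ at a point of norm $r$. The norm of the walk has density $\omega_dr^{d-1}p(r;\ell)$. We call $(r,\ell)$ \emph{admissible} if each of the $n+1$ numbers is smaller than the sum of the others. Otherwise $p(r;\ell)=0$.

\begin{prop}\label{prop:sym}
On the admissible set, $p$ is continuous in $r$ and symmetric in $\ell_0:=r,\ell_1,\dots,\ell_n$. If $d\ge4$, then for every $s_0>0$
\begin{align}
p(r;\ell)&=\frac{\omega_d}{(2\pi)^d}\int_0^\infty t^{d-1}\prod_{j=0}^n\Phi(it\ell_j)\,dt,\label{eq:kluyver}\\
p(r;\ell)&=\frac1{\pi i}\int_{s_0-i\infty}^{s_0+i\infty}\mathcal K(s)\prod_{j=1}^n\Phi(s\ell_j)\,ds,
\qquad\mathcal K(s):=\frac{s^\alpha K_\nu(rs)}{(2\pi)^\alpha r^\nu}.\label{eq:contour}
\end{align}
\end{prop}
\begin{proof}
Since $\Delta\le4a^2b^2$, we have $p_\triangle(r,\ell_1,\rho)\le C_dr^{2-d}/(\ell_1\rho)$. Moreover $\E\rho^{-1}\le1/\ell_2$, because $1/|\cdot|$ is superharmonic. Continuity follows by dominated convergence. So $p$ does not depend on the order of the steps, and by \eqref{eq:def-p} it is also symmetric in $r$ and $\ell_1$.

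Formula \eqref{eq:kluyver} is Fourier inversion at the origin for $\sum_{j=0}^n\ell_j\bU_j$. The identity
\[
\pi iJ_\nu(t)=e^{-i\nu\pi/2}K_\nu(-it)-e^{i\nu\pi/2}K_\nu(it)
\]
turns it into \eqref{eq:contour} with $s_0=0$. In vertical strips the integrand decays like $|s|^{m-nm}$, and $m>1$, so the line can be moved.
\end{proof}

\section{Asymptotic results for deterministic step lengths}\label{sec:det}

By Proposition \ref{prop:sym}, every admissible $(r,\ell)$ can be reordered as follows without changing $p$.

\begin{hyp}\label{hyp:det}
We have $d\ge3$, $n\ge2$, $r\ge\ell_1\ge\dots\ge\ell_n>0$ and $r<\ell_1+\dots+\ell_n$.
\end{hyp}

\begin{lemma}\label{lem:param}
Under Hypothesis \ref{hyp:det}, the system \eqref{eq:system} has exactly one solution with $\kappa\in\R$ and all $v_j>0$. It satisfies
\[
v_1\ge\dots\ge v_n,\qquad 1+2\kappa v_j>0,\qquad 1+\kappa v+\kappa v_1\ge0,
\]
and $\kappa$ has the sign of $r^2-|\ell|^2$.
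\end{lemma}
\begin{proof}
With $t_j=v_j/v$ and $\omega=v/r^2>0$, the system is equivalent to
\[
t_j^2+\omega t_j(1-t_j)=\ell_j^2/r^2,\qquad t_j\in(0,1),\qquad \sum_jt_j=1 .
\]
The quadratic on the left equals $0$ at $0$ and $1$ at $1$. So the $j$-th equation has at most one root in $(0,1)$, and at such a root the derivative $\omega(1+2\kappa v_j)$ is positive.

Let $t_j(\omega)\in(0,1]$ be the smallest positive root. It is non-decreasing in $\ell_j$. As a function of $\omega$ it is continuous, non-increasing, and strictly decreasing where it is below $1$. The sum $\sum_jt_j(\omega)$ goes from $\sum_j\ell_j/r>1$ to $0$, so it equals $1$ exactly once. At that point all $t_j<1$, because $n\ge2$. The last two claims follow from
\[
r^2-\ell_1^2=(v-v_1)(1+\kappa v+\kappa v_1),\qquad r^2-|\ell|^2=\kappa\sum_{i\ne j}v_iv_j .\qedhere
\]
\end{proof}

We use the abbreviations
\[
x:=\kappa v>-1,\qquad y_j:=\kappa v_j=y(\kappa\ell_j^2),\qquad q_j:=1+2y_j\quad(1\le j\le n),\qquad q_0:=1+2x,
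\]
\begin{equation}\label{eq:W}
Q:=\sum_{j=1}^n\frac{v_j^2}{q_j},\qquad W:=\sum_{j=1}^n\frac{v_j(v-v_j)}{q_j}=v^2-q_0Q,\qquad
N:=\sum_{j=1}^n\frac{2\max\{y_j,0\}}{q_j}\le n .
\end{equation}

\begin{definition}\label{def:phat}
Let $M_0:=\prod_{j=1}^n(1+y_j)^{1-\alpha}q_j^{-1/2}$ and
\[
M:=\begin{cases}M_0,&\kappa\le0,\\[2pt]
\displaystyle\min_{s\ge0}\;e^{-s\sqrt\kappa\,v}\prod_{j=1}^n\Phi(s\ell_j),&\kappa>0,\end{cases}
\qquad\qquad
\hat p(r;\ell):=\left(\frac\alpha{\pi e}\right)^\alpha\frac{v^{1-\alpha}M}{\sqrt W}.
\]
We write $\hat p_0$ for the elementary expression obtained by putting $M_0$ in place of $M$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Hypothesis \ref{hyp:det},
\[
\left|\log\frac{p(r;\ell)}{\hat p(r;\ell)}\right|\le\frac Cd,\qquad\qquad
\left|\log\frac{p(r;\ell)}{\hat p_0(r;\ell)}\right|\le\frac{C(1+N)}d .
\]
\end{theorem}

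\begin{remark}
The parameters $\kappa$ and $v_j$ do not depend on $d$. So for fixed lengths, the density of the distance at $r$ decays with the exponential rate $\frac12\log\bigl(vr^{-2}\prod_j(1+y_j)\bigr)$, and $\hat p_0$ also gives the prefactor.

Geometrically, \eqref{eq:system} inscribes the walk in a curve of a Hilbert space on which an arc of duration $t$ has squared chord $t+\kappa t^2$. For $\kappa=0$ this is the Wiener spiral, the limit shape in \cite{KM}. Polygons of this kind are known in simplex geometry through the cyclic simplices of \cite{Fiedler}. The proof does not use this interpretation.
\end{remark}

We prove the theorem first for large $d$, and then up to constants for each fixed $d$. Both $p$ and $\hat p$ are homogeneous of degree $-d$ in $(r,\ell)$, so we may rescale freely.

We begin by comparing $M$ and $M_0$. For $\kappa>0$ put
\[
s_*:=d\sqrt\kappa,\qquad\mathcal J:=[(1-1/d)s_*,\,s_*],\qquad b_j:=\sqrt\kappa\,v_j,\qquad b:=\sqrt\kappa\,v,
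\]
\[
\mu_j(s):=\ell_j\lambda'(s\ell_j),\qquad G(s):=\sum_j\lambda(s\ell_j)-sb .
\]

\begin{lemma}\label{lem:chernoff}
Let $\kappa>0$. Then $\mu_j((1-1/d)s_*)\le b_j\le\mu_j(s_*)$, and on $\mathcal J$
\begin{equation}\label{eq:mu}
\mu_j\asymp b_j,\qquad\mu_j'\asymp\frac{v_j}{d\,q_j},\qquad|\mu_j-b_j|\lesssim\frac{y_j}{s_*q_j}.
\end{equation}
The convex function $G$ attains its minimum $\log M$ at a point $\hat s\in\mathcal J$, and $|\log(M/M_0)|\lesssim N/d$.
\end{lemma}
\begin{proof}
We have $\ell_jA(s_*\ell_j)=b_j$ and $m/\alpha=1-1/d$. So \eqref{eq:amos} gives the first inequalities, the location of $\hat s$, and $\mu_j\asymp b_j$. Proposition \ref{prop:debye} gives the estimate of $\mu_j'$. Integrating it over $\mathcal J$ gives the last estimate in \eqref{eq:mu}. Therefore $G(s_*)-G(\hat s)\lesssim N/d$. Finally $s_*b=2\alpha\sum_jy_j$, so \eqref{eq:debye} gives $G(s_*)=\log M_0+O(N/d)$.
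\end{proof}

Thus the second estimate of Theorem \ref{thm:main} follows from the first. The next lemma describes the squared distance under an exponential change of measure. We shall apply it both to the whole walk and to the walk without its longest step.

\begin{lemma}\label{lem:tilt}
Fix $K>0$. Let finitely many $v_j>0$ have sum $1$, let $-2/3\le\kappa\le K$, and suppose $\kappa v_j\ge-1/3$ for all $j$. Put $\ell_j^2=v_j+\kappa v_j^2$, define $Q,W,M_0$ as above, and let
\[
X:=\Bigl|\sum_j\ell_j\bU_j\Bigr|^2,\qquad u:=1+\kappa,\qquad\theta:=\kappa/u,\qquad T:=1+\kappa^2Q .
\]
Let $\P_\theta$ have density proportional to $e^{\alpha\theta X}$ with respect to $\P$. For large $d$, with constants depending only on $K$, the following hold.
\begin{enumerate}
\item[(i)] $\E e^{\alpha\theta(X-u)}\simeq u^\alpha M_0T^{-1/2}$.
\item[(ii)] On a complex disc $|\zeta|\le c$ we have $\E_\theta e^{\alpha\zeta(X-u)}=e^{\alpha\Lambda(\zeta)+g(\zeta)}$, where $\Lambda,g$ are analytic and bounded by $C$, $\Lambda(0)=\Lambda'(0)=g(0)=0$ and $\Lambda''(0)=u^2W/T$.
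\item[(iii)] If $\sum_{j\in I}v_j\ge1/4$, then $\P_\theta\bigl(|\sum_{j\in I}\ell_j\bU_j|^2\le\delta\bigr)\le(C\delta)^{cd}$ for all $\delta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By rotation invariance and independence, $\E F(wX)=\prod_jF(w\ell_j^2)$. Integrating the series of $F$ term by term, we obtain for every $\vartheta\in\C$
\begin{equation}\label{eq:mgf}
\E e^{\alpha\vartheta X}=\frac{\alpha^\alpha}{\Gamma(\alpha)}\int_0^\infty t^{\alpha}e^{-\alpha t}\prod_jF(\vartheta t\ell_j^2)\,\frac{dt}t .
\end{equation}
Put $\Sigma(k)=\sum_j\phi(k\ell_j^2)$ and $h(\vartheta,t)=\log t-t+\Sigma(\vartheta t)$. We have $\kappa\ell_j^2\ge-2/9$ and $\sum_j\ell_j^2\le1+K$. So on a disc of fixed radius around $\kappa$, the functions $\Sigma(k)$ and $\sum_j\psi(k\ell_j^2)$ are analytic and bounded, and the errors in \eqref{eq:debye} add up to $O(1/d)$, whatever the number of steps.

Since $\Sigma'(\kappa)=1$ and $\Sigma''(\kappa)=-Q$, at $(\theta,u)$ we have
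\begin{equation}\label{eq:derivs}
h_t=0,\qquad h_{tt}=-T/u^2,\qquad h_\vartheta=u,\qquad h_{\vartheta t}=1-\kappa Q,\qquad h_{\vartheta\vartheta}=-u^2Q .
\end{equation}
Fix a small $\varepsilon>0$. We claim that, for $\vartheta$ in a small fixed disc around $\theta$, the range $|t-u|\ge\varepsilon$ contributes $O(e^{\alpha(h(\theta,u)-c)})$ to the integral in \eqref{eq:mgf}.

Consider first large $t$. We have $|F(w)|\le F((\re\sqrt w)^2)$, and \eqref{eq:debye} gives $\log F\le(\alpha+C)\phi$ on $[0,\infty)$. By concavity, $\Sigma(k)\le k+C$ for $k\ge0$. Also $(\re\sqrt\vartheta)^2\le1-c$, because $\theta\le K/(1+K)$. So the integrand is at most $t^{\alpha-1}e^{\alpha(C-ct)}$, which settles the range $t\ge t_0$ for a constant $t_0$.

Next, $\re h(\theta,\cdot)$ is concave in $t$ if $\kappa\ge0$. If $\kappa<0$ it is concave in $\log t$, because $\re y$ is non-decreasing on $\R$. In both cases $\re h(\theta,t)\le h(\theta,u)-c$ for $|t-u|\ge\varepsilon$, and $\re h(\theta,t)\le\log t+C$ for $t\le t_0$. Now \eqref{eq:maj} and the Lipschitz property of $\re\phi$ settle the range $t\le t_0$. This proves the claim.

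By the implicit function theorem, $h(\vartheta,\cdot)$ has a critical point $t(\vartheta)$ near $u$, analytic in $\vartheta$. We move the segment $[u-\varepsilon,u+\varepsilon]$ so that it is centred at $t(\vartheta)$. If the disc is small, the two connecting segments are negligible too. By \eqref{eq:laplace} and \eqref{eq:stirling},
\[
\E e^{\alpha\vartheta X}\simeq\left[\frac{e^{\alpha(1+h)+\sum_j\psi(\vartheta t\ell_j^2)}}{\sqrt{-t^2h_{tt}}}\right]_{t=t(\vartheta)} .
\]
At $\vartheta=\theta$ this is (i). It also gives (ii), with $\Lambda(\zeta)=h(\theta+\zeta,t(\theta+\zeta))-h(\theta,u)-u\zeta$. Indeed, by \eqref{eq:derivs} and \eqref{eq:W},
\[
\Lambda''(0)=h_{\vartheta\vartheta}-h_{\vartheta t}^2/h_{tt}=u^2\bigl(1-(1+2\kappa)Q\bigr)/T=u^2W/T .
\]

For (iii), let $X_I$ be the squared norm in question. By \eqref{eq:decay}, $|F(-w)|\le(1+w)^{-cd}$ for $w\ge0$, and we may take $c\le1/4$. Since $\sum_{j\in I}\ell_j^2\ge1/6$, formula \eqref{eq:mgf} for $X_I$ yields
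\[
\P(X_I\le\delta)\le e^\alpha\,\E e^{-\alpha X_I/\delta}\le e^\alpha(6\alpha\delta)^{cd}\,\frac{\Gamma(\alpha-cd)}{\Gamma(\alpha)}\le(C\delta)^{cd}.
\]
By (i) and (ii), the density $d\P_\theta/d\P$ has norm at most $C^d$ in $L^{1+c'}(\P)$ for some constant $c'>0$. H\"older's inequality gives (iii).
\end{proof}

\begin{prop}\label{prop:large}
Under Hypothesis \ref{hyp:det}, $p\simeq\hat p$ for all $d$ larger than an absolute constant.
\end{prop}
\begin{proof}
Let $Y:=\kappa(v-v_1)=\sum_{j\ge2}y_j$. We distinguish four cases. The absolute constant $Y_0\ge3$ is fixed in the first one. If $Y\le Y_0$, then $N\le1+2Y_0$, so by Lemma \ref{lem:chernoff} it is enough in the other three cases to prove $p\simeq\hat p_0$.

\medskip\noindent\emph{Case 1: $Y>Y_0$ (the walk is stretched).}
We have $Y\le Nq_2/2$. This forces $N>3/2$: otherwise $q_1\ge q_2>4$, and the first two terms of $N$ would already exceed $3/2$. Hence
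\begin{equation}\label{eq:curv}
\frac{4\kappa^2W}{q_0}=N-\frac{2x}{q_0}\in[N/3,N].
\end{equation}
Use \eqref{eq:contour} with $s=\hat s(1+i\xi)$, and let $e^{\Xi(\xi)}$ be the integrand divided by its value at $\xi=0$. Then
\begin{equation}\label{eq:case1}
p=\frac M\pi\,\hat s\,\mathcal K(\hat s)e^{\hat sb}\int_\R e^{\Xi(\xi)}d\xi .
\end{equation}
For $|\arg s|\le\pi/4$ and $w=r^2s^2/d^2$, formulas \eqref{eq:olver} and \eqref{eq:debye} give
\[
\mathcal K(s)e^{sb}\simeq\frac{\Gamma(\alpha)}{2d\,\pi^\alpha r^{d-2}}\;e^{H(s)}\;\frac{s\,e^{-\psi(w)}}{1+2y(w)},\qquad H(s):=sb-\alpha\phi(w).
\]
Here $H'(s_*)=0$ and $s^2H''(s)=-2\alpha y(w)/(1+2y(w))$, and the last fraction has logarithmic derivative $O(1/|s|)$. Since $|\hat s-s_*|\le s_*/d$,
\begin{equation}\label{eq:case1b}
\hat s\,\mathcal K(\hat s)e^{\hat sb}\simeq s_*\mathcal K(s_*)e^{s_*b}\simeq\frac{\alpha\,\Gamma(\alpha)\,\kappa}{\pi^\alpha v^{\alpha-1}\sqrt{q_0}} .
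\end{equation}
The same facts, together with $G'(\hat s)=0$ and \eqref{eq:debye2}, show that $\Xi$ is analytic on $|\xi|\le1/4$, with
\[
\Xi'(0)=O(1),\qquad|\Xi''|\lesssim dN,\qquad\Xi''(0)=-\alpha\,(N-2x/q_0)+O(N).
\]
Apply \eqref{eq:laplace} with $\tau=dN$ and $g(\xi)=\Xi'(0)\xi$. By \eqref{eq:curv}, for an absolute $\varepsilon>0$ that does not depend on $Y_0$,
\begin{equation}\label{eq:case1c}
\int_{-\varepsilon}^\varepsilon e^{\Xi}\simeq\sqrt{\frac{\pi q_0}{2\alpha\kappa^2W}} .
\end{equation}

We now bound the tails. The function $z^{1/2}K_\nu(z)$ is a positive multiple of
\[
e^{-z}\int_0^\infty e^{-t}t^{m-1}\Bigl(1+\frac t{2z}\Bigr)^{m-1}dt ,
\]
so its modulus is at most its value at $\re z$. Thus $|\mathcal K(s)|\le(1+\xi^2)^{m/2}\mathcal K(\hat s)$. Put $a_j=\hat s\ell_j$, so that $a_j^2/(a_j^2+d^2)\asymp y_j/q_j$. By \eqref{eq:decay} and the inequality $1+\beta\xi^2\ge(1+\xi^2)^\beta$ for $\beta\in[0,1]$,
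\[
|e^{\Xi(\xi)}|\le(1+\xi^2)^{m/2-cdN}.
\]
If $N$ exceeds a suitable absolute constant $N_0$, the exponent is at most $-cdN/2$.

If $N\le N_0$, then $q_2\ge2Y_0/N_0$, so $y_2$ is as large as we please. We apply \eqref{eq:ray} to the two longest steps, using $a_1\ge a_2\ge2my_2$, and bound the other factors by $1$. For $|\xi|\ge\varepsilon$ this gives
\[
|e^{\Xi(\xi)}|\le4\left(\frac{4y_2+2}{4y_2-1}\right)^{2m}(1+\xi^2)^{-m/2}\le(1+\xi^2)^{-m/4},
\]
once $Y_0$ and $d$ are large enough. This fixes $Y_0$.

In both situations the range $|\xi|\ge\varepsilon$ contributes $O(e^{-cdN})$. Now \eqref{eq:case1}--\eqref{eq:case1c} give
\[
p\simeq\frac{\Gamma(\alpha)}{\pi^\alpha}\sqrt{\frac\alpha{2\pi}}\;\frac{v^{1-\alpha}M}{\sqrt W}\simeq\hat p .
\]

\medskip\noindent\emph{Case 2: $x\le-2/3$ (the walk ends near the origin).}
Put $w_j=\kappa\ell_j^2$ for $0\le j\le n$, and $y_0:=y(w_0)=-1-x$. By Lemma \ref{lem:param}, $y_0,\dots,y_n$ all lie in $[-1/3,0)$, and their sum is $-1$. In particular $w_j\ge-2/9$ and $\sum_j|w_j|\le1$. The substitution $t^2=d^2|\kappa|e^\xi$ in \eqref{eq:kluyver} gives
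\[
p=\frac{(\alpha^2|\kappa|/\pi)^\alpha}{\Gamma(\alpha)}\int_\R e^{\alpha\xi}\prod_{j=0}^nF(w_je^\xi)\,d\xi .
\]
The function $h(\xi)=\xi+\sum_{j=0}^n\re\phi(w_je^\xi)$ is concave, because $h'=1+\sum_j\re y(w_je^\xi)$ is non-increasing. It has a bounded analytic extension to a fixed disc around $0$. Moreover $h'(0)=0$ and
\[
h''(0)=\sum_{j=0}^n\frac{y_j(1+y_j)}{1+2y_j}=\frac{\kappa^2W}{q_0}\le-1 .
\]
So $h(\xi)\le h(0)-c|\xi|$ for $|\xi|\ge\varepsilon$. By \eqref{eq:majneg}, the integrand is at most $e^{\alpha((1-\eta)h(\xi)+\eta\xi)}$ in modulus. With $\eta$ small, this makes the range $|\xi|\ge\varepsilon$ exponentially negligible. On $[-\varepsilon,\varepsilon]$ we use \eqref{eq:debye} and \eqref{eq:laplace}. Since $1+y_0=|\kappa|v$ and $1+2y_0=|q_0|$,
\[
p\simeq\frac{(\alpha^2|\kappa|/\pi)^\alpha}{\Gamma(\alpha)}\;e^{-2\alpha}(|\kappa|v)^{1-\alpha}|q_0|^{-1/2}M_0\sqrt{\frac{2\pi|q_0|}{\alpha\kappa^2W}}\simeq\hat p_0 .
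\]

\medskip\noindent\emph{Case 3: $x>-2/3$, $Y\le Y_0$ and $v_1\le v/2$ (no step dominates).}
Rescale so that $v=1$. Lemma \ref{lem:tilt} applies to the whole walk with $K=2Y_0$, and we have $u=r^2$ and $\Lambda''(0)\asymp1$.

Split the steps into two groups, each with $\sum v_j\ge1/4$, and let $\rho_1,\rho_2$ be the norms of their sums. Then
\[
\E[e^{\alpha\vartheta X}\mid\rho_1,\rho_2]=e^{\alpha\vartheta(\rho_1^2+\rho_2^2)}\,\Phi(d\vartheta\rho_1\rho_2).
\]
So \eqref{eq:decay} and (iii) give, for $0<\delta\le1$,
\[
|\E_\theta e^{i\alpha tX}|\le\E_\theta\left(1+\frac{t^2\rho_1^2\rho_2^2}{1+\theta^2\rho_1^2\rho_2^2}\right)^{-cd}
\le(1+c\delta^2t^2)^{-cd}+2(C\delta)^{cd}.
\]
Take $\delta=\delta_0(1+|t|)^{-1/2}$ with a small constant $\delta_0$. Then the integral of the right-hand side over $|t|\ge\varepsilon$ is $O(e^{-cd})$. By Fourier inversion, (ii) and \eqref{eq:laplace}, the $\P_\theta$-density of $X$ at $u$ is $\simeq\sqrt{\alpha T/(2\pi u^2W)}$. Multiplying by (i) gives its $\P$-density:
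\[
\frac{\pi^\alpha}{\Gamma(\alpha)}\,u^{\alpha-1}p\simeq u^{\alpha-1}M_0\sqrt{\frac\alpha{2\pi W}} .
\]
By \eqref{eq:stirling}, this is $p\simeq\hat p_0$.

\medskip\noindent\emph{Case 4: $x>-2/3$, $Y\le Y_0$ and $v_1>v/2$ (one step dominates).}
Rescale so that $v-v_1=1$. Then $v_1>1$ and $-1/3<\kappa\le Y_0$. We apply Lemma \ref{lem:tilt} to the steps $2,\dots,n$, so that $X=\rho^2$, and write $\bar Q,\bar W,\bar T,\bar M_0$ for their parameters. The longest step is handled exactly, through \eqref{eq:def-p}.

Put $Z=X-u$ and $P=2v_1(1+x)\ge2/3$. From \eqref{eq:system} we get $r^2+\ell_1^2-u=P$ and $4r^2\ell_1^2-P^2=2P$. So the triangle with sides $r,\ell_1,\sqrt{u+z}$ has
\[
\Delta=4r^2\ell_1^2-(P-z)^2=2P+2Pz-z^2 .
\]
Hence
\begin{equation}\label{eq:case4}
p=p_\triangle(r,\ell_1,\sqrt u)\;\E e^{\alpha\theta Z}\;\E_\theta k(Z),
\end{equation}
where $k=0$ if $\Delta\le0$, and otherwise
\[
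k(z)=\frac{e^{(m-1)\chi(z)-3\theta z/2}}{\sqrt{1+z/u}},\qquad
\chi(z):=\log\frac{1+z-z^2/(2P)}{1+z/u}-\theta z .
\]
The function $\chi$ is concave, because $\Delta/X=((r+\ell_1)^2-X)(1-(r-\ell_1)^2/X)$ is a product of positive concave functions of $X$. Also $\chi(0)=\chi'(0)=0$. Therefore $\chi\le0$, and
\[
\gamma:=-\chi''(0)=1+1/P-1/u^2\in[0,C].
\]

By (ii), $\P_\theta(|Z|>z)\lesssim e^{-c\alpha\min\{z^2,z\}}$. By (iii), $\E_\theta X^{-1}\lesssim1$. Since $k(Z)\lesssim X^{-1/2}e^{C|Z|}$, the event $\{|Z|>\varepsilon\}$ contributes $O(e^{-cd})$ to $\E_\theta k(Z)$. For $|z|\le\varepsilon$ we use $|e^a-e^{a'}(1+a-a')|\le(a-a')^2$, valid for $a,a'\le0$, to get
\[
k(z)=e^{-\alpha\gamma z^2/2}(1+k_1z+k_3\alpha z^3)+O(z^2+\alpha z^4+\alpha^2z^6),
\]
with bounded coefficients $k_1,k_3$. The error term has expectation $O(1/d)$.

Let $\varphi$ be the characteristic function of $\sqrt\alpha Z$ under $\P_\theta$. For $|\im t|\le1$,
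\[
\varphi(t)=e^{-\Lambda''(0)t^2/2}\Bigl(1+\frac{k_1't+k_3't^3}{\sqrt\alpha}\Bigr)+O\Bigl(\frac{1+|t|^6}\alpha\Bigr),
\]
with bounded $k_1',k_3'$. This follows from (ii) if $|t|\le\alpha^{1/6}$, and from $|\varphi|\le C$ otherwise. By Cauchy's estimates, the expansion can be differentiated on the real axis. If $Z_0$ is a standard Gaussian variable, then
\[
\E_\theta\bigl[(\sqrt\alpha Z)^je^{-\alpha\gamma Z^2/2}\bigr]=i^{-j}\,\E\varphi^{(j)}(\sqrt\gamma Z_0).
\]
By parity, this is $O(\alpha^{-1/2})$ for $j=1,3$, and it is $(1+\gamma\Lambda''(0))^{-1/2}+O(1/\alpha)$ for $j=0$. We conclude that
\[
\E_\theta k(Z)\simeq(1+\gamma u^2\bar W/\bar T)^{-1/2}.
\]

By \eqref{eq:triangle} and \eqref{eq:stirling}, $p_\triangle(r,\ell_1,\sqrt u)\simeq(\alpha/\pi e)^\alpha P^{-1/2}\bigl(v(1+y_1)u\bigr)^{1-\alpha}$. Together with (i), formula \eqref{eq:case4} becomes
\[
p\simeq\left(\frac\alpha{\pi e}\right)^\alpha\frac{v^{1-\alpha}(1+y_1)^{1-\alpha}\bar M_0}{\sqrt{P(\bar T/u^2+\gamma\bar W)}} .
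\]
Finally we use the identities
\[
\bar W=1-(1+2\kappa)\bar Q,\quad \bar T-\bar W=u^2\bar Q,\quad 1+P=q_1v^2-q_0v_1^2,\quad 1+2\kappa+2\kappa P=q_0q_1 .
\]
They give
\[
P(\bar T/u^2+\gamma\bar W)=P(\bar Q+\bar W)+\bar W=(1+P)-(1+2\kappa+2\kappa P)\bar Q=q_1W,
\]
so that $p\simeq\hat p_0$.
\end{proof}

In a fixed dimension there is no large parameter, and we use convexity instead. For $s\ge0$, let $\P^s$ have density proportional to $\exp\bigl(s\sum_j\ell_j\langle\bU_j,\mathbf e_1\rangle\bigr)$ with respect to $\P$. Under $\P^s$ the steps are still independent, and $R:=|\sum_j\ell_j\bU_j|$ has density
\begin{equation}\label{eq:fs}
f_s(t)=\frac{\omega_d\,t^{2m}\,p(t;\ell)\,\Phi(st)}{\prod_j\Phi(s\ell_j)} .
\end{equation}
The next proof uses the distances of the partial sums as coordinates. For $d=3$ this idea comes from \cite{KapMil}, see also \cite{CS}.

\begin{lemma}\label{lem:rms}
Let $d\ge3$, $n\ge2$, $s\ge0$ and $\bar r^2:=\E^sR^2$. Then $\sup f_s\asymp f_s(\bar r)\asymp\bar r/\sqrt{\Var^s(R^2)}$.
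\end{lemma}
\begin{proof}
We first check that $f_s$ is log-concave. The norms $R_k$ of the partial sums form a Markov chain. By \eqref{eq:triangle}, its transition density from $a$ to $t$ is a constant times $(t/a)^m(\Delta/at)^{m-1}$ on a convex set, and
\[
\frac{4at}\Delta=\frac1{(a+t)^2-\ell_k^2}+\frac1{\ell_k^2-(a-t)^2}.
\]
Each denominator on the right is a product of two positive affine functions. So both terms are log-convex, and so is their sum. The factors $(t/a)^m$ telescope, and the joint density of $(R_2,\dots,R_n)$ is $R_n^m$ times a log-concave function. Marginals of log-concave functions are log-concave \citep{Prekopa}, so $t^mp(t;\ell)$ is log-concave.

Next, $\eta(a)=a^m\Phi(a)$ solves $\eta''=(1+m(m-1)/a^2)\eta$. Hence
\[
\bigl(\eta^2(\log\eta)''\bigr)'=-2m(m-1)\eta^2/a^3\le0 .
\]
As $(\log\eta)''<0$ near $0$, the function $\eta$ is log-concave. By \eqref{eq:fs}, so is $f_s$.

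We now use standard facts on log-concave laws on the line, see \cite{SW} and \cite{LV}. The laws with mean $0$ and variance $1$ have densities bounded by $1$ and uniformly bounded fourth moments. They form a weakly compact family, in which convergence implies locally uniform convergence of the densities inside the support of the limit. Moreover, the standard deviation of a non-negative log-concave variable is at most its mean. This last fact shows that all the supports in the family contain $[-1,1]$. By compactness, the densities are bounded below on $[-1/2,1/2]$.

Let $\varsigma^2=\Var^sR$. Since $\varsigma\le\E^sR$, we have $0\le\bar r-\E^sR\le\varsigma/2$, and so $\sup f_s\asymp f_s(\bar r)\asymp1/\varsigma$. Finally, $\Var^s(R^2)=\E^s[(R-\bar r)^2(R+\bar r)^2]$ is at least $\bar r^2\varsigma^2$. By the bound on fourth moments it is at most $C\bar r^2\varsigma^2$.
\end{proof}

\begin{prop}\label{prop:fixed}
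Under Hypothesis \ref{hyp:det}, $p\asymp\hat p$ with constants depending only on $d$.
\end{prop}
\begin{proof}
In this proof the constants may depend on $d$.

\medskip\noindent\emph{The case $\kappa>0$.} We have
\[
\E^sR^2=|\ell|^2+\sum_{i\ne j}\mu_i(s)\mu_j(s),\qquad r^2=|\ell|^2+\sum_{i\ne j}b_ib_j .
\]
By Lemma \ref{lem:chernoff}, these are equal for some $s\in\mathcal J$. Fix this $s$ and put $\mu=\sum_j\mu_j$.

Under $\P^s$, the $j$-th step has variance $\mu_j'\asymp v_j/q_j$ along $\mathbf e_1$, and variance $\mu_j/s\asymp v_j$ in each orthogonal direction. Centring the steps splits $R^2$ into orthogonal terms, which gives
\begin{align*}
\Var^s(R^2)&=4\sum_j(\mu-\mu_j)^2\mu_j'+2\sum_{i\ne j}\Bigl(\mu_i'\mu_j'+(d-1)\frac{\mu_i\mu_j}{s^2}\Bigr)\\
&\asymp\sum_j\frac{v_j(v-v_j)}{q_j}\bigl(\kappa(v-v_j)+q_j\bigr)\asymp(1+x)W .
\end{align*}
Since $r^2=v(1+x)$, Lemma \ref{lem:rms} yields $f_s(r)\asymp\sqrt{v/W}$.

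The choice of $s$ means that $\mu^2-b^2=\sum_j(\mu_j^2-b_j^2)$. So by \eqref{eq:mu},
\[
|G'(s)|=|\mu-b|\le\max_j|\mu_j-b_j|\lesssim1/s_* .
\]
By convexity $G(s)-G(\hat s)\lesssim1$, that is, $\prod_j\Phi(s\ell_j)\asymp Me^{sb}$. Also $0\le r-b\le1/(2\sqrt\kappa)$, so \eqref{eq:large-a} gives
\[
\Phi(sr)\asymp e^{sr}(1+sr)^{-m}\asymp e^{sb}(1+x)^{-m}.
\]
Substituting in \eqref{eq:fs}, we get $p\asymp v^{1/2-m}W^{-1/2}M\asymp\hat p$.

\medskip\noindent\emph{The case $\kappa\le0$.} Put $D=|\ell|$ and $\sigma^2=\sum_{j\ge2}\ell_j^2$, so that $\ell_1\le r\le D$. We show that both $\hat p$ and $p$ are $\asymp D^{1-d}/\sigma$.

We have $-1/2<y_j\le0$ and $\sum_j|y_j|<1$, so $v\asymp D^2$ and $v-v_1\asymp\sigma^2$. For $j\ge2$, Lemma \ref{lem:param} gives $3|y_j|\le|x|+|y_1|\le1$. Hence $M_0\asymp q_1^{-1/2}$ and
\[
q_1W\asymp(v-v_1)(v_1+q_1v)\asymp(v-v_1)\,v ,
\]
where we used $2v_1+q_1v=v+2v_1(1+x)\ge v$. So $\hat p\asymp D^{1-d}/\sigma$.

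For $p$, rescale so that $D=1$. By \eqref{eq:ray} and continuity, $|\Phi(it)|\le(1+t^2)^{-c}$. If $\ell_1\le\varepsilon$, the characteristic function of the walk at a point of norm $t$ is therefore at most $(1+\varepsilon^2t^2)^{-c/\varepsilon^2}$ in modulus. For small $\varepsilon$ this is integrable on $\R^d$. By dominated convergence, $p$ tends uniformly to a fixed Gaussian density as $\ell_1\to0$. So there is $\varepsilon=\varepsilon(d)\le1/2$ such that $p\asymp1\asymp1/\sigma$ whenever $\ell_1\le\varepsilon$ and $r\le1$.

Now let $\ell_1>\varepsilon$. Then $\Var(R^2)=\frac2d\sum_{i\ne j}\ell_i^2\ell_j^2\asymp\sigma^2$. Lemma \ref{lem:rms} with $s=0$ gives the upper bound on $[\ell_1,1]$, and the lower bound at $r=1$. As $f_0$ is log-concave, only the lower bound at $r=\ell_1$ remains. With $h=\min\{\ell_1,\sigma\}$, formulas \eqref{eq:triangle} and \eqref{eq:def-p} give
\[
p(\ell_1;\ell)\gtrsim\sigma^{-1}\,\P(\rho\le3h/2).
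\]
Divide the steps $2,\dots,n$ into at most $1+2\sigma^2/h^2\lesssim1$ blocks, each with $\sum\ell_j^2\le h^2$. The block sums are independent and isotropic, and each has norm at most $3h/2$ with probability at least $5/9$. Two vectors of norm at most $3h/2$ that form an angle of at least $2\pi/3$ have a sum of norm at most $3h/2$. Adding the blocks one at a time, we obtain $\P(\rho\le3h/2)\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:large} gives the first estimate for all $d$ above an absolute constant. Proposition \ref{prop:fixed} covers the finitely many remaining dimensions. The second estimate follows from Lemma \ref{lem:chernoff}.
\end{proof}

\section{Asymptotic results for random step lengths}\label{sec:gen}

We now take the general setting of \cite{BCM}, in which the number of steps and the law of the lengths may change with the dimension.

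\begin{hyp}\label{hyp:gen}
For every $d\ge3$, $\bL^{(d)}$ is a random vector in $[0,\infty)^{n_d}$ such that
\begin{enumerate}
\item $\bL^{(d)}$ is independent of the directions $\bU_1,\dots,\bU_{n_d}$;
\item almost surely, at least two entries of $\bL^{(d)}$ are positive.
\end{enumerate}
\end{hyp}

The second condition only removes an event on which $|\bS_{d,n_d}|=|\bL^{(d)}|$ exactly. We extend $\hat p(r;\ell)$ to all $r>0$ and all such $\ell$ as follows. Delete the zero entries of $\ell$. If $(r,\ell)$ is not admissible, put $\hat p=0$. Otherwise, arrange these numbers in decreasing order and apply Definition \ref{def:phat}.

\begin{theorem}\label{thm:gen}
Under Hypothesis \ref{hyp:gen}, let $\hat f_d(r):=\omega_dr^{d-1}\E\,\hat p(r;\bL^{(d)})$. Then $|\bS_{d,n_d}|$ has a density $f_d$ such that
\[
e^{-C/d}\hat f_d(r)\le f_d(r)\le e^{C/d}\hat f_d(r),\qquad r>0,
\]
where $C$ is the absolute constant of Theorem \ref{thm:main}. In particular, for every Borel set $E\subseteq(0,\infty)$,
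\[
e^{-C/d}\int_E\hat f_d\;\le\;\P\bigl(|\bS_{d,n_d}|\in E\bigr)\;\le\;e^{C/d}\int_E\hat f_d .
\]
\end{theorem}
\begin{proof}
By independence and Tonelli's theorem, $f_d(r)=\omega_dr^{d-1}\E\,p(r;\bL^{(d)})$ is a density of the distance. By Proposition \ref{prop:sym} and Theorem \ref{thm:main}, $e^{-C/d}\hat p\le p\le e^{C/d}\hat p$ for almost every value of $\bL^{(d)}$. It remains to take expectations.
\end{proof}

\begin{remark}
No moment condition and no bound on $n_d$ is needed. This step requires the full uniformity of Theorem \ref{thm:main}, because the lengths responsible for a rare event may themselves be very atypical.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:unit}
For $n\ge2$ unit steps and $1\le r<n$, let $g$ be as in Example \ref{ex:intro}. The solution of \eqref{eq:system} is $v_j=g$ and $1+y_j=1/g$. The second estimate of Theorem \ref{thm:main} is then \eqref{eq:unit}.

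As $r\to n$, \eqref{eq:large-a} gives
\[
\frac M{M_0}\longrightarrow\left(\frac{\Gamma(\alpha)(e/m)^m}{\sqrt{2\pi}}\right)^n=\exp\Bigl(-\frac n{12d}+O\Bigl(\frac n{d^2}\Bigr)\Bigr).
\]
So the error of the elementary formula really reaches the order $n/d$, and $M$ cannot be replaced by $M_0$ in the first estimate.

For $d=n=3$, the exact density is $p=(3-r)/(16\pi r)$ on $[1,3]$, see \cite[Example 2.12]{BSV}. The ratio $p/\hat p$ is about $1.15$ at $r=1$ and about $0.84$ at $r=\sqrt3$.
\end{example}

\begin{example}
The order $1/d$ is optimal. For two unit steps and $r=\sqrt2$, formula \eqref{eq:triangle} gives
\[
\frac p{\hat p}=\frac{\Gamma(\alpha)(e/\alpha)^\alpha}{\sqrt2\,B(1/2,m)}=1-\frac7{12d}+O(d^{-2}).
\]
For $n$ unit steps and $r=\sqrt n$, the local central limit theorem gives $p/\hat p\to1$ as $n\to\infty$ with $d$ fixed. So the order does not improve even if $\hat p$ is multiplied by a function of $d$.
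\end{example}

\begin{example}
The restriction $d\ge3$ is necessary. In the plane, the density of three unit steps has a logarithmic singularity at $r=1$, see \cite[Example 2.6]{BSV}, while $\hat p$ is bounded near that point.
\end{example}

\begin{example}
Let $\bL$ have a Dirichlet law with $n\ge2$ positive parameters, as in \cite{LeCaer} and \cite{LP}. The limit $|\bL|$ found in \cite{BCM} is never smaller than $n^{-1/2}$, so it assigns probability zero to every ball of smaller radius around the origin. For every $d\ge3$, Theorem \ref{thm:gen} expresses the probability of such a ball as the integral of a non-negative function, up to the factor $e^{\pm C/d}$. The constant is the same for all radii, all $n$ and all values of the parameters.
\end{example}

\end{document}
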